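# Global optimality among entropy solutions in the periodic control of slow gas flows in networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a time-periodic tracking problem for the isothermal Euler equations with friction $\phi(s)=s|s|$ on a pipe network, with enthalpy coupling and pointwise density bounds. The minimization runs over bounded entropy solutions with traces at the vertices, so that shocks, flow reversal and supersonic flow are allowed. Consider a Lipschitz solution of the first order conditions whose flow is slow and nowhere at rest. We give explicit bounds on its adjoint state and its time derivatives under which it is the unique global minimum. The bounds do not depend on the period, and the network may contain cycles. If the port values are unconstrained and the targets are $C^3$-close to those of a slowly varying family of such steady flows, we prove that a global minimum exists, is unique and contains no shock.

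## 1. Introduction and problem setting

Let $\Gamma$ be a finite connected graph whose edges are pipes $[0,L_e]$ with cross sections $A_e>0$ and friction coefficients $\lambda=\lambda_e>0$. Its vertices are divided into a set $V_0$ of junctions and a nonempty set $V_b$ of ports. Let $\mathbb T=\mathbb R/T\mathbb Z$ and $Q=\Gamma\times\mathbb T$. In each pipe we consider the isothermal Euler equations

$$\rho_t+q_x=0,\qquad q_t+(qv+\rho)_x=-\lambda\rho\,\phi(v),\qquad v=\frac q\rho,\quad \phi(s)=s|s|, \tag{1.1}$$

together with the state constraint

$$1\le\rho\le r \quad\text{in } Q. \tag{1.2}$$

The speed of sound and the lower density bound have been scaled to one, and $r>1$ is arbitrary. The total enthalpy and the energy are

$$h=\tfrac12v^2+\log\rho,\qquad E=\tfrac12\rho v^2+\rho\log\rho-\rho .$$

For a vertex $\nu$ let $N_\nu b=\sum \pm A_e b_e(\nu)$. The sum runs over the pipe ends at $\nu$, with sign $+$ at $x=L_e$ and $-$ at $x=0$. We put $Nb=(N_\nu b)_{\nu\in V_b}$. A pair $(a,b)$ of functions on $Q$ is *compatible* if at every vertex all traces of $a$ coincide, and $N_\nu b=0$ for $\nu\in V_0$.

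Regularity of functions is always understood pipe by pipe, and integrals over $\Gamma$ carry the weights $A_e$. We write $\|\cdot\|$ for the norm of $L^2(Q)$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_b$ for the scalar product and norm of $H=L^2(\mathbb T)^{V_b}$.

A pair $(\rho,q)\in L^\infty(Q)^2$ satisfying (1.2) is an *admissible flow* if the following hold.

(i) In each pipe, (1.1) and the two entropy inequalities

$$(E\pm v)_t+(qh\pm h)_x+\lambda(q\pm1)\phi(v)\le0 \tag{1.3}$$

hold in the sense of distributions.

(ii) $(\rho,q)$ has strong traces in $L^1(\mathbb T)$ at the pipe ends, and $(h,q)$ is compatible.

Condition (ii) is the energy conserving coupling, see [9, 16]. The inequalities (1.3) are among the usual Lax inequalities for entropies that are convex on the set (1.2). Indeed, the Hessian of $E\pm v$ with respect to $(\rho,q)$ is the form $\rho\,dv^2+(d\rho^2\mp2\,d\rho\,dv)/\rho$, which is nonnegative for $\rho\geq1$.

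In particular, every physical shock within the bounds (1.2) is allowed. Across a shock of speed $s$ the mass flux $j=\rho(v-s)$ satisfies $j^2=\rho_-\rho_+\ge1$. The productions of $E$ and of $E\pm v$ are $j$ and $j\pm1$ times the jump of $\frac12(v-s)^2+\log\rho$. Hence (1.3) holds at the shock exactly if it dissipates energy. No common bound is imposed on the velocities or total variations of admissible flows.

The control is the withdrawal $u=Nq\in H$, and we observe $y=h|_{V_b}\in H$. Given $y_0,u_0\in H$, $\alpha>0$ and a closed convex set $\mathcal C\subset H\times H$, we consider

$$(\mathbb P)\qquad
\begin{aligned}
&\min\ J(\rho,q):=\tfrac12\|y-y_0\|_b^2+\tfrac\alpha2\|u-u_0\|_b^2\\
&\text{over all admissible flows with }(y,u)\in\mathcal C .
\end{aligned}$$

These flows are called *feasible*. The set $\mathcal C$ can describe bounds at the ports. It can also describe a compressor, as two ports with $u_\nu+u_{\nu'}=0$ and bounds on $y_{\nu'}-y_\nu$. Periodicity models a daily cycle, compare [17].

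A *stationary point* consists of a feasible Lipschitz flow $(\bar\rho,\bar q)$ and a compatible Lipschitz pair $(\chi,\psi)$ satisfying the formal first order conditions

$$\chi_t+\bar v\chi_x+\psi_x/\bar\rho=0,\qquad \psi_t+\bar\rho\chi_x+\bar v\psi_x-2\lambda|\bar v|\psi=0, \tag{1.4}$$

$$\langle\bar y-y_0+N\psi,\,y-\bar y\rangle+\langle\alpha(\bar u-u_0)+\chi,\,u-\bar u\rangle\ge0\qquad\forall\,(y,u)\in\mathcal C. \tag{1.5}$$

We ask when a stationary point is a global minimum of $(\mathbb P)$.

For monotone semilinear elliptic equations, Ahmad Ali, Deckelnick and Hinze [1, 2] proved global optimality whenever a Lebesgue norm of the adjoint state lies below an explicit threshold. In [2] they included $\phi(s)=s|s|$, answering a question of Leugering, with pipe networks [13] as the intended application. They control the Taylor remainder by testing the difference of two state equations with the difference of the states. This step is not available for (1.1). Controls arbitrarily close to $\bar u$ in $L^2$ may produce shocks, and there is no differentiable control-to-state map to work with.

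In this paper we establish a criterion of this type for $(\mathbb P)$ and use it to solve the problem for an open set of targets. There are three results.

- Theorem 2.3 gives explicit conditions, independent of $T$, under which a stationary point is the unique global minimum. Its flow must be slow and nowhere at rest, and its adjoint state and time derivatives must obey a bound. The competing flows need only be feasible.
- Theorem 3.1 turns an approximate stationary point satisfying the same conditions into a computable lower bound for $(\mathbb P)$.
- Theorem 4.1 shows that $(\mathbb P)$ has exactly one global minimum, and that it is Lipschitz. Here $\mathcal C=H\times H$, and the targets are $C^3$-close to the port values of a slowly varying family of slow, nowhere vanishing steady flows.

We do not treat stationary points that themselves contain shocks or stagnate. Example 5.3 shows that the bounds on the adjoint state cannot be omitted.

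Existence of optimal controls for quasilinear pipe models is known for solutions of small total variation [6], and necessary conditions for hyperbolic balance laws are derived in [5]. The semilinear network model is studied in [3]. Existence and a turnpike property for compressor control are obtained in [12]. We are not aware of an earlier result on uniqueness or regularity of global minima for the Euler equations on networks in a class of large entropy solutions.

Our proof combines the argument of [1, 2] with the relative entropy method [7, 8]. The classical relative entropy leaves terms without a sign at the junctions. Egger and Giesselmann [9] avoid these terms for Lipschitz solutions by using the variables $(\rho,v)$, but the equation for $v$ fails across shocks. The point of Lemma 2.1 is that the energy dissipated in the shocks dominates this failure, both in the relative energy and in the pairing with the adjoint state. We control the density with an antiderivative multiplier, a standard device for damped waves, compare [10]. Lower bounds obtained from test functions go back to Krotov's verification method [15], and a related duality for conservation laws is due to Brenier [4].

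The criterion is proved in §2 and extended to approximate solutions in §3. The existence theorem follows in §4 and examples in §5. The Appendix contains the linear theory needed in §4.

## 2. Optimality conditions for $(\mathbb P)$

### 2.1. Test functions for admissible flows

For Lipschitz flows, (1.1) is equivalent to

$$\rho_t+q_x=0,\qquad v_t+h_x+\lambda\phi(v)=0. \tag{2.1}$$

Since $E_t=h\rho_t+qv_t$, such flows satisfy (1.3) with equality. For general flows the following lemma replaces (2.1).

**Lemma 2.1.** *Let $(\rho,q)$ be admissible, let $\omega>0$ be a constant, and let $(a,b)$ be a compatible Lipschitz pair with $|b|\le\omega$. Then*

$$\int_Q \big(a_t\rho+a_xq+b_tv+b_xh-\lambda(\omega q+b)\phi(v)\big)\ \ge\ \langle\omega u+Nb,y\rangle+\langle a,u\rangle . \tag{2.2}$$

*Equality holds if the flow is Lipschitz.*

*Proof.* On each pipe, test (1.3) with the nonnegative functions $\frac12(\omega\pm b)$ and the continuity equation with $a$. This is justified by a linear cutoff at the pipe ends, because the flow is bounded and has strong traces. Add the three relations and sum over the pipes with weights $A_e$. This gives (2.2) with right hand side

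$$\sum_e A_e\int_{\mathbb T}\big[(\omega q+b)h+aq\big]_{0}^{L_e}\,dt .$$

By compatibility, a vertex $\nu$ contributes $\int_{\mathbb T}\big(h\,N_\nu(\omega q+b)+a\,N_\nu q\big)dt$, which vanishes for $\nu\in V_0$. For Lipschitz flows all the relations used are equalities. ∎

Let $H^1_0(\Gamma)$ be the space of $H^1$ functions that are continuous at all vertices and vanish at the ports. By Poincaré's inequality, $\mathcal D=\{\varphi_x:\varphi\in H_0^1(\Gamma)\}$ is closed in $L^2(\Gamma)$. Let $P$ be the orthogonal projection onto $\mathcal D$. For $\sigma\in L^2(\Gamma)$ define $\mathcal Y\sigma\in\mathcal D$ by

$$\int_\Gamma(\mathcal Y\sigma)\varphi_x=-\int_\Gamma\sigma\varphi\qquad\forall\,\varphi\in H^1_0(\Gamma).$$

Then $(\mathcal Y\sigma)_x=\sigma$, and $N_\nu\mathcal Y\sigma=0$ for $\nu\in V_0$. As $\mathcal Y$ is bounded from $L^2$ to $H^1$, there is a smallest constant $\ell$ such that

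$$\|\mathcal Y\sigma\|_{L^p(\Gamma)}\le\ell\|\sigma\|_{L^p(\Gamma)}\quad(p=2,\infty),\qquad \sum_{\nu\in V_b}|N_\nu\mathcal Y\sigma|^2\le\ell\|\sigma\|^2_{L^2(\Gamma)}. \tag{2.3}$$

It depends only on the network. For a single pipe with $A=1$ and two ports one finds $\ell=L/2$.

**Lemma 2.2.** *Let $\sigma,w,g\in L^2(Q)$ satisfy $\frac{d}{dt}\int_\Gamma\sigma\varphi=\int_\Gamma(w\varphi_x+g\varphi)$ for all $\varphi\in H^1_0(\Gamma)$. Then $Y=\mathcal Y\sigma$ satisfies $Y_t=-Pw+\mathcal Yg$. If $\sigma,w,g$ are bounded, then $Y$ is Lipschitz.*

*Proof.* Both sides of the formula take values in $\mathcal D$ and have the same scalar product with each $\varphi_x$. The elements of $\mathcal D^\perp$ are constant on each pipe, so $P$ is bounded on $L^\infty(\Gamma)$. Together with $Y_x=\sigma$ this proves the last claim. ∎

### 2.2. Conditions involving a bound on the adjoint state

Given a stationary point, put

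$$\Lambda=\max_e\lambda_e,\qquad\kappa=1+\Lambda\ell,\qquad m=\max_Q|\bar q|,\qquad\gamma=\min_Q\lambda|\bar q| .$$

Thus $m$ bounds the Mach number of the stationary point, and $\gamma$ measures its damping. For $\omega,\varepsilon>0$ let $\eta(\omega,\varepsilon)$ be the smallest eigenvalue of the matrix $\begin{pmatrix}a_{11}&-a_{12}\\-a_{12}&a_{22}\end{pmatrix}$, where

$$\begin{aligned}
a_{11}&=\frac{4\gamma\omega}{5r^2}-\big(1+(r-1)\kappa\big)\varepsilon,\\
a_{12}&=\Lambda m^2\omega+\kappa m\varepsilon,\\
a_{22}&=\Big(\frac1r-2\kappa m^2-2\ell\varepsilon\Big)\varepsilon .
\end{aligned} \tag{2.4}$$

Finally let

$$G=\big\|\,|\chi_x+\omega\bar v_t|+|\psi_x-\omega\bar q_x|+\lambda|\psi|\,\big\|_{L^\infty(Q)} .$$

Since $\bar q_x=-\bar\rho_t$, this quantity involves only the adjoint state and the time derivatives of the flow.

**Theorem 2.3.** *Let $(\bar\rho,\bar q,\chi,\psi)$ be a stationary point. Suppose that for some $0<\omega\le\frac12\sqrt\alpha$ and $\varepsilon>0$*

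$$\|\psi\|_{L^\infty}\le(1-m)\omega-(r-1)\ell\varepsilon, \tag{2.5}$$

$$2G\le\eta:=\eta(\omega,\varepsilon). \tag{2.6}$$

*Then every feasible flow satisfies*

$$J(\rho,q)-J(\bar\rho,\bar q)\ge\tfrac18\|y-\bar y\|_b^2+\tfrac\alpha4\|u-\bar u\|_b^2+(\eta-2G)\big(\|\rho-\bar\rho\|^2+\|q-\bar q\|^2\big). \tag{2.7}$$

*In particular $(\bar\rho,\bar q)$ is a global minimum of $(\mathbb P)$. It is the only one if (2.6) is strict.*

*Proof.* Write $\Delta v=v-\bar v$ and $\Delta\phi=\phi(v)-\phi(\bar v)$, and define $\Delta h,\Delta y,\Delta u$ in the same way. Put

$$\sigma=\rho-\bar\rho,\qquad w=q-\bar q,\qquad Y=\mathcal Y\sigma,\qquad S=\|\sigma\|,\qquad W=\|w\| .$$

Both flows conserve mass in the pipes and at the junctions. By Lemma 2.2, $Y$ is therefore Lipschitz with $Y_t=-Pw$. Moreover $|\sigma|\le r-1$ and $|Y|\le(r-1)\ell$. Note that $m<1$ by (2.5).

*Step 1: the basic inequality.* The pair

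$$a=\chi-\omega\bar h,\qquad b=\psi-\omega\bar q-\varepsilon Y$$

is compatible and Lipschitz, and $|b|\le\omega$ by (2.5). We apply Lemma 2.1 to $(\rho,q)$ and subtract the corresponding equality for $(\bar\rho,\bar q)$. The right hand side becomes

$$\omega\langle\Delta u,\Delta y\rangle+\langle N\psi,\Delta y\rangle+\langle\chi,\Delta u\rangle-\varepsilon\langle NY,\Delta y\rangle .$$

To evaluate the left hand side we introduce the Taylor remainders

$$\begin{aligned}
R_1&=w-\bar v\sigma-\bar\rho\,\Delta v=\sigma\,\Delta v,\\
R_2&=\Delta h-\sigma/\bar\rho-\bar v\,\Delta v=\tfrac12(\Delta v)^2+\log(\rho/\bar\rho)-\sigma/\bar\rho,\\
R_3&=\Delta\phi-2|\bar v|\,\Delta v .
\end{aligned}$$

By (1.4), the terms containing the adjoint state are

$$\chi_t\sigma+\chi_xw+\psi_t\Delta v+\psi_x\Delta h-\lambda\psi\Delta\phi=\chi_xR_1+\psi_xR_2-\lambda\psi R_3 . \tag{2.8}$$

Using (2.1), $\bar h_t=\bar v\bar v_t+\bar\rho_t/\bar\rho$ and $\bar q_t=\bar v\bar\rho_t+\bar\rho\bar v_t$, we find that the coefficient of $\omega$ is

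$$-\bar h_t\sigma-\bar h_xw-\bar q_t\Delta v-\bar q_x\Delta h-\lambda w\phi(v)=\bar v_tR_1-\bar q_xR_2-\lambda w\Delta\phi . \tag{2.9}$$

The coefficient of $-\varepsilon$ is $\sigma\Delta h+Y_t\Delta v-\lambda Y\Delta\phi$.

On the other hand, expanding $J$ and using (1.5) gives

$$J(\rho,q)-J(\bar\rho,\bar q)\ge\tfrac12\|\Delta y\|_b^2+\tfrac\alpha2\|\Delta u\|_b^2-\langle N\psi,\Delta y\rangle-\langle\chi,\Delta u\rangle .$$

Combining these relations, we obtain

$$J(\rho,q)-J(\bar\rho,\bar q)\ge I_0+\omega I_1+\varepsilon I_2-I_3, \tag{2.10}$$

where

$$\begin{aligned}
I_0&=\tfrac12\|\Delta y\|_b^2+\tfrac\alpha2\|\Delta u\|_b^2+\omega\langle\Delta u,\Delta y\rangle-\varepsilon\langle NY,\Delta y\rangle,\\
I_1&=\int_Q\lambda w\,\Delta\phi,\\
I_2&=\int_Q\big(\sigma\Delta h-(Pw)\Delta v-\lambda Y\Delta\phi\big),\\
I_3&=\int_Q\big((\chi_x+\omega\bar v_t)R_1+(\psi_x-\omega\bar q_x)R_2-\lambda\psi R_3\big).
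\end{aligned}$$

*Step 2: the port terms.* By (2.3) we have $\|NY\|_b\le\sqrt\ell\,S$. Young's inequality and $\omega\le\frac12\sqrt\alpha$ then give

$$I_0\ge\tfrac18\|\Delta y\|_b^2+\tfrac\alpha4\|\Delta u\|_b^2-2\ell\varepsilon^2S^2 .$$

*Step 3: friction.* For all $s,\bar s\in\mathbb R$,

$$(\phi(s)-\phi(\bar s))(s-\bar s)\ge\tfrac45|\bar s|(s-\bar s)^2 .$$

By homogeneity and symmetry it suffices to check this for $\bar s=1$. The difference quotient is then $1+s$ for $s\ge0$, and $(1+s^2)/(1-s)\ge2\sqrt2-2$ for $s<0$.

We now split

$$\Delta\phi=\frac{\phi(q)-\phi(\bar q)}{\rho^2}+\phi(\bar q)\big(\rho^{-2}-\bar\rho^{-2}\big).$$

The last term is bounded by $2m^2|\sigma|$ in modulus. Hence

$$I_1\ge\frac{4\gamma}{5r^2}W^2-2\Lambda m^2SW,\qquad|\Delta\phi|\le2m|w|+w^2+2m^2|\sigma| . \tag{2.11}$$

*Step 4: the density.* On $[1,r]$ the function $k(s)=\bar q^2/(2s^2)+\log s$ satisfies $k'\ge(1-m^2)/r$. Since $\Delta h=k(\rho)-k(\bar\rho)+(2\bar qw+w^2)/(2\rho^2)$, it follows that

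$$\int_Q\sigma\Delta h\ge\frac{1-m^2}{r}S^2-mSW-\frac{r-1}2W^2 .$$

From $\Delta v=(w-\bar v\sigma)/\rho$ we get

$$|\Delta v|\le|w|+m|\sigma|, \tag{2.12}$$

and so $\big|\int_Q(Pw)\Delta v\big|\le W^2+mSW$. By (2.3) and (2.11),

$$\Big|\int_Q\lambda Y\Delta\phi\Big|\le\Lambda\ell\big(2mSW+(r-1)W^2+2m^2S^2\big).$$

Adding the three estimates yields

$$I_2\ge\Big(\frac1r-2\kappa m^2\Big)S^2-2\kappa mSW-\big(1+(r-1)\kappa\big)W^2 .$$

*Step 5: the remainders.* As in [2] we use that $\phi'$ is Lipschitz with constant 2, which gives $|R_3|\le(\Delta v)^2$. Also $-\frac12\sigma^2\le\log(\rho/\bar\rho)-\sigma/\bar\rho\le0$. With (2.12) we obtain $|R_i|\le2(\sigma^2+w^2)$ for $i=1,2,3$. Therefore $I_3\le2G(S^2+W^2)$.

Inserting Steps 2–5 into (2.10), we arrive at the lower bound

$$\tfrac18\|\Delta y\|_b^2+\tfrac\alpha4\|\Delta u\|_b^2+a_{11}W^2-2a_{12}SW+a_{22}S^2-2G(S^2+W^2),$$

which implies (2.7). ∎

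The next corollary shows that the threshold is positive for flows that are slow and nowhere at rest. Its hypothesis (2.13) compares a term that is linear in $\bar q$ with a quadratic one.

**Corollary 2.4.** *Let $\omega=\min\{1,\frac12\sqrt\alpha\}$. A stationary point with*

$$\gamma\ge8r^3\sqrt\kappa\,\Lambda m^2>0, \tag{2.13}$$

$$\|\psi\|_{L^\infty}\le\tfrac45\omega,\qquad G<\frac{\omega\gamma}{24r^4\kappa} \tag{2.14}$$

*is the unique global minimum of $(\mathbb P)$, and (2.7) holds with $\eta$ replaced by $\omega\gamma/(12r^4\kappa)$.*

*Proof.* Choose $\varepsilon=\omega\gamma/(5r^3\kappa)$. Since $\gamma\le\Lambda m$, we have $m\le1/(8r^3\sqrt\kappa)$ and $\ell\varepsilon\le\omega m/(5r^3)$. Thus the right hand side of (2.5) is at least $\frac45\omega$, and

$$a_{11}\ge\frac{3\omega\gamma}{5r^2},\qquad a_{22}\ge\frac{9\omega\gamma}{50r^4\kappa},\qquad a_{12}\le\frac65\Lambda m^2\omega\le\frac{3\omega\gamma}{20r^3\sqrt\kappa}.$$

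It follows that $a_{12}^2\le\frac14a_{11}a_{22}$. Hence $\eta\ge\frac12\min\{a_{11},a_{22}\}\ge\omega\gamma/(12r^4\kappa)$, and Theorem 2.3 applies. ∎

## 3. Approximate stationary points

A numerical method solves (2.1) and (1.4) only up to defects. The criterion can still be evaluated, and it then gives information on the continuous problem.

Let $\bar\rho,\bar q,\chi,\psi$ be Lipschitz functions such that $\bar\rho$ satisfies (1.2), the pairs $(\bar h,\bar q)$ and $(\chi,\psi)$ are compatible, $(\bar y,\bar u)\in\mathcal C$, and (1.5) holds. For $\mathcal C=H\times H$ the conditions at the vertices are linear equations in $(\bar h,\bar q,\chi,\psi)$. They can be imposed exactly on finite elements if the targets lie in the finite element space.

Denote the left hand sides of (2.1), evaluated at $(\bar\rho,\bar q)$, by $d_1,d_2$, and those of (1.4) by $d_3,d_4$.

**Theorem 3.1.** *Suppose that these functions satisfy (2.5) and $2G<\eta(\omega,\varepsilon)=\eta$ for some $0<\omega\le\frac12\sqrt\alpha$ and $\varepsilon>0$. Put*

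$$d=(2\omega+\ell\varepsilon)(\|d_1\|+\|d_2\|)+\|d_3\|+\|d_4\| .$$

*Then every feasible flow satisfies*

$$J(\rho,q)\ge J(\bar\rho,\bar q)+\int_Q(\chi d_1+\psi d_2)-\frac{d^2}{2(\eta-2G)}+\tfrac18\|y-\bar y\|_b^2+\tfrac\alpha4\|u-\bar u\|_b^2 .$$

*Proof.* We repeat Step 1 above with the same $a$ and $b$. There are three changes.

First, Lemma 2.2 now gives $Y_t=-Pw-\mathcal Yd_1$. Second, for $(\bar\rho,\bar q)$ the left side of (2.2) minus the right side equals

$$-\int_Q\big((a+\omega\bar h)d_1+(b+\omega\bar q)d_2\big)=-\int_Q\big(\chi d_1+(\psi-\varepsilon Y)d_2\big).$$

Third, the right sides of (2.8) and (2.9) gain the terms $d_3\sigma+d_4\Delta v$ and $-d_1(\sigma/\bar\rho+\bar v\Delta v)-d_2w$, respectively.

Consequently the right side of (2.10) gains $\int_Q(\chi d_1+\psi d_2)$ as well as

$$\int_Q\Big(\omega d_1(\sigma/\bar\rho+\bar v\Delta v)+d_2(\omega w-\varepsilon Y)-\varepsilon(\mathcal Yd_1)\Delta v-d_3\sigma-d_4\Delta v\Big).$$

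By (2.3) and (2.12), the modulus of this integral is at most

$$d\,(S+W)\le(\eta-2G)(S^2+W^2)+\frac{d^2}{2(\eta-2G)} .$$

Steps 2–5 do not use the differential equations and remain valid. ∎

## 4. Existence of a global minimum without shocks

Minimizing sequences for $(\mathbb P)$ need not be bounded in $L^\infty$ or in $BV$, and their traces may oscillate. We therefore construct a stationary point and show that it passes the test of §2.

A *steady flow* is a Lipschitz admissible flow that does not depend on time. For $\gamma_0,m_0,\tau>0$ let $\mathcal S(\gamma_0,m_0,\tau)$ be the set of steady flows with

$$\lambda|q|\ge\gamma_0,\qquad|q|\le m_0,\qquad1+\tau\le\rho\le r-\tau .$$

**Theorem 4.1.** *There is a constant $K$, depending only on the network and on $r$, with the following property. For all $\alpha,\gamma_0,m_0,\tau>0$ with $\gamma_0\ge Km_0^2$ there are $\delta_0,c,C>0$ such that the following holds for every $T\ge1$ and $0<\delta\le\delta_0$.*

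*Let $t\mapsto(\hat\rho,\hat q)(\cdot,t)$ be a $T$-periodic $C^4$ curve in $\mathcal S(\gamma_0,m_0,\tau)$ with port values $(\hat y,\hat u)$. Suppose that $\mathcal C=H\times H$ and*

$$\max_{1\le j\le4}\|\partial_t^j(\hat\rho,\hat q)\|_{L^\infty}\le\delta,\qquad\|(y_0-\hat y,\,u_0-\hat u)\|_{C^3(\mathbb T)}\le\delta .$$

*Then $(\mathbb P)$ has exactly one global minimum $(\bar\rho,\bar q)$. It is Lipschitz, belongs to a stationary point, and satisfies $\|(\bar\rho-\hat\rho,\bar q-\hat q)\|_{L^\infty}\le C\delta$. Moreover, every admissible flow satisfies*

$$J(\rho,q)-J(\bar\rho,\bar q)\ge c\big(\|y-\bar y\|_b^2+\|u-\bar u\|_b^2+\|\rho-\bar\rho\|^2+\|q-\bar q\|^2\big).$$

The number $\delta$ restricts the speed of the curve, but not its diameter in $\mathcal S(\gamma_0,m_0,\tau)$.

The proof uses norms that are local in time. For an interval $I$ let

$$\|Z\|_{X(I)}=\sum_{j=0}^3\|\partial_t^jZ\|_{L^2(\Gamma\times I)}+\sum_{j=0}^2\|\partial_t^jZ_x\|_{L^2(\Gamma\times I)} .$$

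Taking suprema over all intervals of length one, put

$$\|Z\|_X=\sup_I\|Z\|_{X(I)},\qquad\|Z\|_{\rm ul}=\sup_I\|Z\|_{L^2(\Gamma\times I)},$$

$$[Z]=\sup_I\big(\|Z_t\|_{L^\infty(\Gamma\times I)}+\|Z_{tt}\|_{L^4(\Gamma\times I)}+\|Z_{ttt}\|_{L^2(\Gamma\times I)}\big).$$

Let $X$ be the space of functions on $Q$ with $\|Z\|_X<\infty$. We use $\|\cdot\|_{\rm ul}$ analogously for port values.

On a rectangle, the $L^2$ norms of $V,V_t,V_x,V_{xt}$ control $\|V\|_{L^\infty}$, and $H^1$ embeds into $L^4$. Thus on $\Gamma\times I$ with $|I|=1$,

$$\|Z\|_{L^\infty}+\|Z_t\|_{L^\infty}+\|Z_{tt}\|_{L^4}\le C\|Z\|_{X(I)} . \tag{4.1}$$

*Proof of Theorem 4.1.* Let $c_0$ be the constant of Lemma 6.1 in the Appendix, and put

$$K=\Lambda\max\{64r^3\sqrt\kappa,\ 3/c_0\}.$$

We may assume that $\mathcal S(\gamma_0,m_0,\tau)$ is nonempty. Then $\gamma_0\le\Lambda m_0$, and hence $m_0\le\Lambda/K\le\frac1{64}$. Constants denoted by $C$ do not depend on $T$, $\delta$, the curve or the targets.

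*Step 1: symmetric form.* As a function of $(\rho,v)$, the energy has gradient $z=(h,q)$. Its Hessian is positive definite on the convex set $\{\rho>0,\ |v|<1\}$. Hence $z$ is a smooth coordinate on this set, and

$$M(z):=\frac{\partial(\rho,v)}{\partial z}=\frac1{1-v^2}\begin{pmatrix}\rho&-v\\-v&1/\rho\end{pmatrix}.$$

For $1\le\rho\le r$ and $|v|\le\frac12$, the eigenvalues of $M(z)$ lie in $[\frac1{3r},3r]$.

Put $\Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $f(z)=(0,\lambda\phi(v))$ and $\zeta=(\chi,\psi)$. Then (2.1) and (1.4) are equivalent to

$$M(z)z_t+\Sigma z_x+f(z)=0,\qquad M(z)\zeta_t+\Sigma\zeta_x-f'(z)^{\top}\zeta=0 . \tag{4.2}$$

The given curve satisfies $\Sigma\hat z_x+f(\hat z)=0$. We have

$$B:=f'(\hat z)=\begin{pmatrix}0&0\\\beta_1&\beta_2\end{pmatrix},\qquad\beta_1=-\frac{2\lambda\hat v|\hat v|}{1-\hat v^2},\quad\beta_2=\frac{2\lambda|\hat v|}{\hat\rho(1-\hat v^2)} .$$

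In particular $|\beta_1|\le3\Lambda m_0^2\le c_0\gamma_0$ and $\gamma_0/r^2\le\beta_2\le\Lambda$.

The values of $\hat z$ lie in a fixed compact set on which $q\ne0$, $1<\rho<r$ and $|v|<\frac12$. On a fixed neighbourhood of this set these properties persist, and $M$ and $f$ are smooth with bounded derivatives.

*Step 2: a fixed point.* For $Z=(\xi,\zeta)$ consider the linear system

$$\begin{aligned}
&M\xi_t+\Sigma\xi_x+B\xi=F_1,\qquad M\zeta_t+\Sigma\zeta_x-B^\top\zeta=F_2,\\
&\xi\text{ and }\zeta\text{ compatible},\\
&\xi_1+N\zeta_2=g_1,\qquad\alpha N\xi_2+\zeta_1=g_2\quad\text{at the ports}.
\end{aligned} \tag{4.3}$$

Let $\mathcal B$ be the closed ball of radius $R$ about zero in $X$, with $R$ small. Given $\tilde Z=(\tilde\xi,\tilde\zeta)\in\mathcal B$, put $\tilde z=\hat z+\tilde\xi$ and choose

$$\begin{aligned}
&M=M(\tilde z),\qquad g=\big(y_0-\hat y,\ \alpha(u_0-\hat u)\big),\\
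&F_1=-M(\tilde z)\hat z_t-\big(f(\tilde z)-f(\hat z)-B\tilde\xi\big),\qquad F_2=\big(f'(\tilde z)-B\big)^\top\tilde\zeta .
\end{aligned}$$

Apart from $M(\tilde z)\hat z_t$, every term in $F$ is a smooth function of $(\hat z,\tilde\xi)$ multiplied by two components of $\tilde Z$. The chain rule, Hölder's inequality and (4.1) therefore give

$$[M]+[B]\le C(\delta+R),\qquad\sum_{j=0}^3\big(\|\partial_t^jF\|_{\rm ul}+\|\partial_t^jg\|_{\rm ul}\big)\le C(\delta+R^2).$$

For small $\delta$ and $R$, Lemma 6.1(b) yields a unique solution $Z$ of (4.3), with $\|Z\|_X\le C_1(\delta+R^2)$. We take $R=2C_1\delta$. For small $\delta_0$ the map $\tilde Z\mapsto Z$ then sends $\mathcal B$ into itself.

As is usual for quasilinear systems [14], we prove contraction in a weaker norm. Let $Z,Z'$ be the images of $\tilde Z,\tilde Z'$. Their difference solves (4.3) with $g=0$ and right hand side

$$F-F'-\big(M(\tilde z)-M(\tilde z')\big)Z'_t ,$$

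where the matrices act on both components of $Z'_t$. By (4.1), this is pointwise bounded by $C\delta|\tilde Z-\tilde Z'|$. Lemma 6.1(a) gives

$$\|Z-Z'\|_{\rm ul}\le C\delta\|\tilde Z-\tilde Z'\|_{\rm ul}.$$

The ball $\mathcal B$ is complete in this norm, by weak lower semicontinuity of $\|\cdot\|_{X(I)}$. Hence for small $\delta_0$ there is a fixed point $(\xi,\zeta)$.

The functions $\bar z=\hat z+\xi$ and $\zeta$ are compatible and satisfy (4.2) and (1.5). By (4.1) they and their time derivatives are bounded. Their space derivatives are then bounded by (4.2). Since $|\xi|\le C\delta$, (1.2) holds as well, so we have found a stationary point.

*Step 3: global optimality.* For small $\delta_0$ this point satisfies $\gamma\ge\gamma_0/2$ and $m\le2m_0$. Thus $\gamma\ge Km^2/8$, which implies (2.13). By (4.1) and (4.2),

$$|\bar z_t|+|\zeta|+|\zeta_x|\le C\delta ,$$

so $G+\|\psi\|_{L^\infty}\le C\delta$. After a further reduction of $\delta_0$ we have $\|\psi\|_{L^\infty}\le\frac45\omega$ and $G\le\omega\gamma/(48r^4\kappa)$, with $\omega$ as in Corollary 2.4. That corollary now gives all the remaining assertions. ∎

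**Remark 4.2.** The conditions of Corollary 2.4 are unchanged if the same stationary point is regarded as having period $nT$. In the setting of Theorem 4.1, no admissible flow with period $nT$ therefore has a lower mean cost. If in addition the targets are constant, uniqueness and invariance under time shifts show that the optimal flow is steady.

## 5. Examples

**Example 5.1 (steady flows).** Fix $\rho_0\in(1,r)$ and substitute $q=sj$, $h=\log\rho_0+s^2\pi$. The steady equations become

$$j_x=0,\qquad\pi_x=-\lambda\phi(j)/\rho^2,\qquad(\pi,j)\text{ compatible}.$$

Here $\rho$ depends smoothly on $(s,\pi,j)$ and equals $\rho_0$ for $s=0$.

For $s=0$ and prescribed port values of $\pi$, this is the classical network flow problem with quadratic friction. It is the Euler–Lagrange equation of a strictly convex coercive functional and has a unique solution. Let $\mathcal O\subset\mathbb R^{V_b}$ be the open set of port values for which $j\ne0$ in every pipe, and take any smooth closed curve in $\mathcal O$.

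Along this curve the linearized problem is a Dirichlet problem for a weighted graph Laplacian, so it is invertible. For small $s>0$ the implicit function theorem yields a smooth closed curve of steady flows with $\gamma_0\ge cs$, $m_0\le Cs$ and $\rho=\rho_0+O(s^2)$. Thus $\gamma_0\ge Km_0^2$ for small $s$. Theorem 4.1 applies when the curve is traversed with a sufficiently long period. This covers every network with $\mathcal O\ne\emptyset$, with or without cycles.

**Example 5.2 (size of the constants).** The matrix (2.4) allows faster flows than (2.13). Take a single pipe with two ports, of length 100 km and diameter 1 m, with friction factor 0.01. Then $\lambda L=500$ and $\kappa=251$.

Let $r=1.3$ and consider a steady flow with $m=0.012$, which corresponds to about 4 m/s. For $\omega\le1$ and $\varepsilon=14\lambda m^3\omega$ we find

$$a_{11}\ge0.31\,\lambda m\omega,\qquad a_{22}\ge9.5\,\lambda m^3\omega,\qquad a_{12}\le1.51\,\lambda m^2\omega .$$

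Hence $a_{11}a_{22}>a_{12}^2$, and the threshold $\eta$ is positive.

**Example 5.3 (the adjoint bounds are needed).** Take a single pipe with two ports, $A=1$, $L\le1$ and $T=2\pi$. Fix $h_*\in(0,\log r)$ and a small $q_*>0$.

Let $(\bar h,\bar q)$ and $(h,q)$ solve the first equation in (4.2), with data $(h_*,q_*)$ and $(h_*,q_*(1+\frac12\sin t))$ at $x=0$, respectively. For small $L$ both exist by the Cauchy–Kovalevskaya theorem and are admissible. The first is steady and satisfies (2.13).

The function $v\mapsto q=ve^{h_*-v^2/2}$ is increasing and concave on $(0,1)$, so $v^2$ is a strictly convex function of $q$. By (2.1) and Jensen's inequality,

$$\frac{d}{dx}\int_{\mathbb T}(h-\bar h)\,dt=-\lambda\int_{\mathbb T}(v^2-\bar v^2)\,dt<0\qquad\text{at }x=0 .$$

Hence $\int_{\mathbb T}(h-\bar h)(L,t)\,dt<0$ if $L$ is small.

Let $\mathcal C$ require the time means of $u$, and of $y$ at $x=0$, to equal those of the steady flow. Both flows are then feasible. Choose $u_0=\bar u$ and $y_0=(\bar h(0),\bar h(L)-k)$. For every $k$, the steady flow and a time-independent solution of (1.4) with $\psi(L)=-k$ form a stationary point. However,

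$$J(\rho,q)-J(\bar\rho,\bar q)=\tfrac12\|y-\bar y\|_b^2+\tfrac\alpha2\|u-\bar u\|_b^2+k\int_{\mathbb T}(h-\bar h)(L,t)\,dt$$

is negative for large $k$. So (2.13) alone does not imply global optimality.

## 6. Appendix

**Lemma 6.1.** *There is $c_0\in(0,1]$, depending only on the network and on $r$, with the following property. For $\alpha>0$ and $0<\gamma_0\le\Lambda$ there are $\delta_1,C>0$ such that the following holds for all $T\ge1$.*

*Let $M(x,t)$ be symmetric with eigenvalues in $[\frac1{3r},3r]$, and let $B=\begin{pmatrix}0&0\\\beta_1&\beta_2\end{pmatrix}$. Suppose that*

$$|\beta_1|\le c_0\gamma_0,\qquad\gamma_0/r^2\le\beta_2\le\Lambda,\qquad[M]+[B]\le\delta_1 .$$

*(a) Every $H^1$ solution of (4.3) satisfies $\|Z\|_{\rm ul}\le C(\|F\|_{\rm ul}+\|g\|_{\rm ul})$.*

*(b) If $F$ and $g$ have three time derivatives in $L^2$, then (4.3) has a unique solution in $X$, and*

$$\|Z\|_X\le C\sum_{j=0}^3\big(\|\partial_t^jF\|_{\rm ul}+\|\partial_t^jg\|_{\rm ul}\big).$$

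*Proof.* Let $\Pi$ be either the identity or the $L^2(\mathbb T)$ projection onto trigonometric polynomials of degree at most $n$. We first prove

$$\|Z\|\le C(\|F\|+\|g\|_b) \tag{6.1}$$

for every $Z=\Pi Z\in H^1$ that solves (4.3) after $\Pi$ has been applied to each equation. Constants $C_0$ depend only on the network and on $r$. We require $\delta_1\le c_0\gamma_0$.

*Step 1: estimate by port values.* Let $z$ be either $\xi$ or $\zeta$, and put $|z|_b=\|z_1\|_b+\|Nz_2\|_b$. Its equation can be written as

$$\Sigma z_x+\Pi\big((Mz)_t\pm(0,\beta_2z_2)\big)=\Pi\tilde F,\qquad\|\tilde F\|\le\|F\|+2c_0\gamma_0\|z\| . \tag{6.2}$$

We test with $z$. Since $\int_Qz\cdot\Sigma z_x=\langle z_1,Nz_2\rangle$ and $\int_Qz\cdot(Mz)_t=\frac12\int_Qz\cdot M_tz$, we obtain

$$\frac{\gamma_0}{r^2}\|z_2\|^2\le|z|_b^2+\|\tilde F\|\,\|z\|+\delta_1\|z\|^2 . \tag{6.3}$$

Next let $Y=\mathcal Y\,\Pi(Mz)_1$. The first row of (6.2) and Lemma 2.2 give $\|Y_t\|\le\|z_2\|+\ell\|\tilde F\|$. By (2.3), $\|Y\|+\|NY\|_b\le C_0\|z\|$. Testing the second row with $Y=\Pi Y$ yields

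$$\int_Qz_1(Mz)_1=\langle z_1,NY\rangle-\int_Q(Mz)_2Y_t+\int_Q(\pm\beta_2z_2-\tilde F_2)Y .$$

We add $\int_Qz_2(Mz)_2$ to both sides and use the lower bound on $M$. This gives

$$\|z\|\le C_0\big(|z|_b+\|z_2\|+\|\tilde F\|\big).$$

Together with (6.3) and $\gamma_0\le\Lambda$, it follows that

$$\gamma_0\|z\|^2\le C_0\big(|z|_b^2+\|F\|^2+\|F\|\,\|z\|+c_0\gamma_0\|z\|^2\big).$$

We fix $c_0$ so small that the last term can be absorbed, and conclude that

$$\|Z\|\le C\big(|\xi|_b+|\zeta|_b+\|F\|\big). \tag{6.4}$$

*Step 2: estimate of the port values.* Test the equation for $\xi$ with $\zeta$ and the equation for $\zeta$ with $\xi$, and add. The terms containing $B$ cancel, leaving

$$\langle\zeta_1,N\xi_2\rangle+\langle\xi_1,N\zeta_2\rangle=\int_Q\big(\zeta\cdot M_t\xi+\zeta\cdot F_1+\xi\cdot F_2\big).$$

By the port conditions, the left side equals

$$-\|\xi_1\|_b^2-\alpha\|N\xi_2\|_b^2+\langle g_1,\xi_1\rangle+\langle g_2,N\xi_2\rangle ,$$

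and $|\zeta|_b\le C(|\xi|_b+\|g\|_b)$. Therefore

$$|\xi|_b^2+|\zeta|_b^2\le C\big(\|g\|_b^2+\|F\|\,\|Z\|+\delta_1\|Z\|^2\big).$$

For small $\delta_1$, this and (6.4) prove (6.1), uniformly in $T$ and $n$.

*Step 3: proof of (a).* We use exponential weights, as in the sensitivity analysis of [11]. Let $\Pi$ be the identity and $\theta(t)=\exp(-\mu\operatorname{dist}_{\mathbb T}(t,s))$. Then $\theta Z$ solves (4.3) with data $\theta F+\theta_tMZ$ and $\theta g$.

Since $|\theta_t|\le\mu\theta$, (6.1) gives, for a small fixed $\mu>0$,

$$\|\theta Z\|\le C\big(\|\theta F\|+\|\theta g\|_b\big)\le C\big(\|F\|_{\rm ul}+\|g\|_{\rm ul}\big).$$

Taking the supremum over $s$ proves (a).

*Step 4: proof of (b).* For finite $n$ the projected problem is a linear system of ordinary differential equations in $x$. It has $4(2n+1)$ free initial values per pipe. A vertex of degree $k$ imposes $2k(2n+1)$ linear conditions, so the numbers of conditions and unknowns agree. Estimate (6.1) gives uniqueness, and hence existence, of a solution $Z_n$.

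For $j\le3$, the function $\partial_t^jZ_n$ solves the projected problem with data $\partial_t^jF-K_j(Z_n)$ and $\partial_t^jg$. Here $K_j$ collects the terms in which at least one derivative falls on $M$ or $B$. Its terms of highest order are multiples of $M_tZ_{ttt}$, $M_{tt}Z_{tt}$ and $M_{ttt}Z_t$. By Hölder's inequality and (4.1),

$$\|K_j(Z)\|_{L^2(\Gamma\times I)}\le C\delta_1\|Z\|_{X(I)}\qquad\text{for }|I|=1 . \tag{6.5}$$

Covering $\mathbb T$ by unit intervals with overlap at most two shows that (6.5) also holds with $I=\mathbb T$.

We apply (6.1) to $\partial_t^jZ_n$ for $j\le3$, and estimate $\partial_t^j(Z_n)_x$ for $j\le2$ directly from the equations. This gives

$$\|Z_n\|_{X(\mathbb T)}\le C\sum_{j=0}^3\big(\|\partial_t^jF\|+\|\partial_t^jg\|_b\big)+C\delta_1\|Z_n\|_{X(\mathbb T)} .$$

For small $\delta_1$ the sequence is bounded, and a weak limit $Z\in X$ solves (4.3). It is unique by (a).

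Finally, apply (a) to $Z$, $Z_t$, $Z_{tt}$ and the time difference quotients of $Z_{tt}$, all of which lie in $H^1$. As the step tends to zero, the data of the difference quotients converge in $L^2$ to $\partial_t^3F-K_3(Z)$ and $\partial_t^3g$. Using (6.5), and the equations for the space derivatives, we obtain

$$\|Z\|_X\le C\sum_{j=0}^3\big(\|\partial_t^jF\|_{\rm ul}+\|\partial_t^jg\|_{\rm ul}\big)+C\delta_1\|Z\|_X .$$

The last term is absorbed for small $\delta_1$. ∎
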